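# LOWER BOUNDS ON FORMULAS FOR THE COST VECTOR THAT SOLVES A LINEAR COMPLEMENTARITY PROBLEM AS A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

A solvable linear complementarity problem $Mx+q\ge0$, $x\ge0$, $x^T(Mx+q)=0$ can be solved by minimizing a suitable linear function $p^Tx$ over its feasible region. We ask whether, for a fixed P-matrix $M$, the vector $p$ can be given by formulas in $q$. A formula may be a rational map of any degree or, more generally, a quotient of maps analytic at $q=0$. We give a positive definite matrix of order 3 for which no single formula works for almost all $q$. For every even $n$ we construct a symmetric positive definite matrix of order $n$ with the following property: any list of formulas that contains, for almost every $q$, one that works has at least $2^{n/2-O(\sqrt{n\log n})}$ members. For this matrix, computing $p$ takes $n/2-O(\sqrt{n\log n})$ sign tests and square roots in the worst case, even when the four arithmetic operations are free. In the other direction, $n2^{0.552n}$ polynomial formulas suffice for every P-matrix of order $n$.

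---

Mangasarian [11, Theorem 2] proved that if the problem

$$\text{LCP}\qquad w=Mx+q\ge0,\quad x\ge0,\quad x^Tw=0 \tag{1}$$

has a nondegenerate vertex solution, then there are vectors $c,r,s\ge0$ and Z-matrices $Z_1,Z_2$ with $MZ_1=Z_2+qc^T$ and $r^TZ_1+s^TZ_2>0$. These conditions guarantee that, for $p=r+M^Ts$, the LCP is solved by every solution of

$$\text{LP}\qquad \underset{x}{\text{Minimize}}\ \ p^Tx\quad\text{subject to}\quad Mx+q\ge0,\quad x\ge0. \tag{2}$$

His $r$ and $s$ are read off from the support of a solution, so that $p$ is defined by $2^n$ cases. Sometimes no cases are needed. If the conditions hold with $c=0$, that is, if $M$ is a hidden Z-matrix, a constant $p$ will do [10]. If $M$ is skew-symmetric, $p=q$ will do, because then $x^Tw=q^Tx$. The question studied here is how many of the cases can be removed in general by letting $p$ depend on $q$.

Theorem 1 reduces this question to one about flags of subspaces. Theorem 2 shows that a single formula can be impossible already in order 3. Theorem 3, the main result, shows that $2^{n/2-o(n)}$ formulas can be necessary when $M$ is symmetric and positive definite, with no restriction on their degrees. Theorem 4 shows that the exponent $1/2$ cannot be raised above $0.552$ for P-matrices.

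The closest earlier results concern constant cost vectors. See Cottle and Pang [4] and Morris and Lawrence [14] for their theory, and [9] for the fact that some P-matrices are not hidden Z-matrices. Solution maps of parametric quadratic programs can have exponentially many pieces [8], but this gives no bound on $p$: for $M=I$ the solution has $2^n$ pieces and one cost vector suffices. We know of no earlier lower bound for cost vectors that depend on $q$. The obstruction we use, that a polynomial takes the sign of its leading monomial, underlies the theorem of Minsky and Papert on intersections of halfspaces [12] and the criteria for separating semialgebraic sets [3, 1]. Rabin [15] gave early lower bounds on sign tests with free arithmetic. The compactification in the proof of Theorem 1 is a form of the wonderful model of [6].

Throughout, $M$ is a P-matrix of order $n$, so all its principal minors are positive. We use the following facts from [5]. The LCP has exactly one solution for each $q$. Principal submatrices and principal pivot transforms of $M$ are P-matrices. Each $x\ne0$ has an index with $x_i(Mx)_i>0$. The unit vectors are $e_i$, their sum is $e$, and $\circ$ denotes the componentwise product. A sign vector has entries $\pm1$. For $S\subseteq\{1,\dots,n\}$ with complement $\bar S$, define the open simplicial cones

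$$C_S=\{w-Mx \mid x_S>0,\ w_{\bar S}>0,\ x_{\bar S}=0,\ w_S=0\},$$

$$N_S=\{r+M^Ts \mid s_S>0,\ r_{\bar S}>0,\ s_{\bar S}=0,\ r_S=0\}.$$

Each is defined by the positivity of $n$ linear forms. The $C_S$ are disjoint, and their union is the set of $q$ whose solution is nondegenerate.

A vector $p$ *works* for $q$ if the LP is solvable and all its solutions solve the LCP. A *formula* is a map $p(q)$ whose components are quotients of real analytic functions near $q=0$. It may depend on $M$ in any way. A list of formulas *suffices* for $M$ if, for almost every $q$ in some neighborhood of the origin, at least one member works. Lower bounds for such lists apply in particular to formulas for the vectors $r,s$ in any of the three theorems of [11].

A *flag* is an ordered basis $V=(v_1,\dots,v_n)$ of $R^n$. For a sign vector $\sigma$ put

$$V_\sigma(\epsilon)=\sum_j\sigma_j\epsilon^jv_j .$$

The *level* of a nonzero linear form $\ell$ is the least $j$ with $\ell(v_j)\neq0$. For small $\epsilon>0$, the number $\ell(V_\sigma(\epsilon))$ has the sign of $\sigma_j\ell(v_j)$, where $j$ is the level of $\ell$. The flag *meets* a cone if, for some $\sigma$, the cone contains $V_\sigma(\epsilon)$ for all small $\epsilon>0$. We write $\mathcal S(V)$ for the family of sets $S$ such that $V$ meets $C_S$. A set of vectors *serves* a family if $N_S$ contains one of the vectors for each $S$ in the family.

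We first record which cost vectors work.

**Lemma 1** If $q\in C_S$, then $p$ works for $q$ if and only if $p\in N_S$.

**Proof** Since $M_{SS}$ is nonsingular, the variables $x_{\bar S},w_S$ are affine coordinates on $R^n$. They vanish at the solution of the LCP, and near that point the feasible region is their nonnegative orthant. Write $p=r+M^Ts$ with $r_S=0$ and $s_{\bar S}=0$. Then $p^Tx=r^Tx+s^Tw-s^Tq$. Hence the solution of the LCP is the unique minimizer exactly when $r_{\bar S}>0$ and $s_S>0$. □

The next theorem gives a necessary condition and a sufficient condition for a short list of formulas to exist.

**Theorem 1** (a) If $\rho$ formulas suffice for $M$, then for every flag $V$ there are $\rho$ flags such that each $N_S$ with $S\in\mathcal S(V)$ is met by one of them.

(b) If $\mathcal S(V)$ can be served by $\tau$ vectors for every flag $V$, then there are $n\tau$ polynomial formulas such that one of them works for each $q$ outside a finite union of hyperplanes.

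**Proof** (a) Multiplying each formula by the square of a common denominator, we may assume that it is analytic near the origin. Put $q(t)=\sum_j t_jv_j$. Let the monomial $t^\alpha$ precede $t^\beta$ if $\alpha_i<\beta_i$ at the last index where $\alpha$ and $\beta$ differ. This is a well-ordering. The *leading term* of a nonzero power series is its first nonzero term.

Given finitely many nonzero analytic functions and a sign vector $\sigma$, every neighborhood of the origin contains a nonempty open set on which each function has the sign of its leading term at $t=\sigma$. To see this, write each function as $t_n^a(g(t_1,\dots,t_{n-1})+t_nf(t))$ with $g\not\equiv0$. Choose $t_1,\dots,t_{n-1}$ by induction for the functions $g$, and then take $t_n$ sufficiently small and of sign $\sigma_n$.

To a formula $p(q(t))=\sum_\alpha p_\alpha t^\alpha$ we attach a flag $U$. Let $u_j=p_{\alpha^j}$ be the first coefficient outside the span of $u_1,\dots,u_{j-1}$, and complete these vectors to a basis if necessary. If $\ell(p(q(t)))\not\equiv0$, its leading term is $\ell(u_j)t^{\alpha^j}$, where $j$ is the level of $\ell$ in $U$. At $t=\sigma$ this term has the sign of $\ell(U_\eta(\epsilon))$, where $\eta_j=\sigma^{\alpha^j}$. The signs $\eta_j$ of any added basis vectors are arbitrary.

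Now let $V_\sigma(\epsilon)\in C_S$ for small $\epsilon$. Apply the observation on signs to the defining forms of $C_S$ evaluated at $q(t)$, and to the defining forms of $N_S$ evaluated at the $\rho$ formulas, omitting functions that vanish identically. On the resulting open set $q(t)\in C_S$, and at some point of this set one of the formulas works. By Lemma 1 all defining forms of $N_S$ are positive on that formula at that point. They are therefore positive on $U_\eta(\epsilon)$ for its flag $U$, so $U$ meets $N_S$.

(b) Let $\mathcal L$ be the set of defining forms of all the $C_S$, and let $\Omega$ be the set where none of them vanishes. Each point of $\Omega$ lies in some $C_S$. Define a bounded map $\Phi$ on $\Omega$ by the coordinates

$$\Phi_{\ell\ell'}(q)=\frac{\ell(q)\ell'(q)}{\ell(q)^2+\ell'(q)^2},\qquad \ell,\ell'\in\mathcal L,$$

and let $X$ be the closure of $\Phi(\Omega)$. Since $\Phi$ is constant on rays, $X$ is a compact semialgebraic set of dimension at most $n-1$ [2, Section 2.8].

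We claim that each $\phi\in X$ has a neighborhood $O$ and a flag $V$ such that

$$q\in\Omega\cap C_S,\quad \Phi(q)\in O\quad\Longrightarrow\quad S\in\mathcal S(V). \tag{3}$$

Take $q^\nu\in\Omega$ with $\Phi(q^\nu)\to\phi$. Passing to subsequences, let $v_j$ be the limit of the normalized orthogonal projections of $q^\nu$ on $\{v_1,\dots,v_{j-1}\}^\perp$. If these projections vanish for infinitely many $\nu$, keep only those $\nu$ and complete the basis arbitrarily. Since $\ell(q^\nu)\ne0$, no $\ell\in\mathcal L$ has its level among the added vectors.

If $\ell,\ell'\in\mathcal L$ have the same level $j$, then $\ell(q^\nu)/\ell'(q^\nu)\to\ell(v_j)/\ell'(v_j)$. Thus $\phi_{\ell\ell'}$ is nonzero and has the sign of $\ell(v_j)\ell'(v_j)$. Choose $O$ so that these signs persist in it. If $\Phi(q)\in O$, the sign of $\ell(q)\ell(v_j)$ is then the same for all $\ell\in\mathcal L$ of level $j$. Call it $\sigma_j$. Every form of $\mathcal L$ has the same sign at $q$ as at $V_\sigma(\epsilon)$, which proves (3).

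Triangulate $X$ finely [2, Section 9.2]. For $d=0,\dots,n-1$, let $X_d$ be the union of the closed stars, in the second barycentric subdivision, of the barycenters of the $d$-simplices. The sets $X_d$ cover $X$, and for fixed $d$ the stars are disjoint. If the triangulation is fine enough, each star lies in a neighborhood $O$ as in (3). Assign to the star $\tau$ vectors that serve the corresponding family $\mathcal S(V)$.

For each $d$ and each $l\le\tau$, the map that takes the $l$-th assigned value on each star is continuous on $X_d$. Approximate it uniformly by a polynomial map. The cones $N_S$ are open and only finitely many vectors have been assigned. A sufficiently close approximation therefore stays in every $N_S$ that contains the assigned vector. Compose these $n\tau$ maps with $\Phi$ and clear the denominators, which are positive on $\Omega$. By (3) and Lemma 1, one of the resulting polynomials works for each $q\in\Omega$. □

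Our first application is to a cyclic matrix of the kind used by Morris [13] in the study of pivoting methods.

**Theorem 2** For $a\ge0$ let

$$M=\begin{pmatrix}1&a&0\\0&1&a\\a&0&1\end{pmatrix}.$$

This is a P-matrix, and it is positive definite when $a<2$.

(a) If $a<1$, then $p=e$ works for every nondegenerate $q$.

(b) If $a=1$, no constant suffices, but $p=q+(1+q^Tq)e$ works for every nondegenerate $q$.

(c) If $a>1$, no single formula suffices.

**Proof** The principal minors are $1$ and $1+a^3$, and $x^TMx=(1-a/2)x^Tx+(a/2)(e^Tx)^2$. With indices modulo 3, the equation $p=r+M^Ts$ reads $p_i=r_i+s_i+as_{i-1}$. Hence

$$N_\emptyset=\{p>0\},\qquad N_{\{i\}}=\{p>0,\ p_{i+1}>ap_i\},$$

$$N_{\{i,i+1\}}=\{p_i>0,\ p_{i+1}>ap_i,\ p_{i+2}>a(p_{i+1}-ap_i)\}.$$

For $a<1$ all these cones contain $e$. So does $N_{\{1,2,3\}}$, with $s=e/(1+a)$. This proves (a).

For $a=1$ the three cones $N_{\{i\}}$ have no common point, so no constant suffices. Let $p=q+\Lambda e$ with $\Lambda=1+q^Tq>\|q\|_1$. The inequalities $p>0$ and $p_{i+2}>p_{i+1}-p_i$ hold for every $q$, and the latter three define $N_{\{1,2,3\}}$. It remains to check that $q_{i+1}>q_i$ on $C_{\{i\}}$ and on $C_{\{i,i+1\}}$. There $q_{i+1}-q_i$ equals $w_{i+1}+x_i$ and $x_i$, respectively. This proves (b).

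Let $a>1$. If $q_i<0$ and the other two components of $q$ are positive, then $q\in C_{\{i\}}$. Thus the flag $(e_1,e_2,e_3)$ meets all three cones $C_{\{i\}}$. If one formula sufficed, Theorem 1(a) would give a flag $U$ meeting all three $N_{\{i\}}$. The closure of each $N_{\{i\}}$ would contain $u_1$ or $-u_1$. These closures lie in the nonnegative orthant, so they would all contain the same vector $u=\pm u_1\ge0$. Adding the inequalities $u_{i+1}\ge au_i$ between its components gives $e^Tu\ge a\,e^Tu$, which is impossible. □

**Remark 1** Neither the order nor the analyticity in Theorem 2(c) can be relaxed. For a P-matrix of order 2, choose $s>0$ with $p=M^Ts>0$, as is possible for any P-matrix [5]. Then $p$ lies in all four cones $N_S$, since $M_{11}p_2-M_{12}p_1=s_2\det M>0$ and symmetrically. For a P-matrix of any order, choose $p^S\in N_S$ and a $C^\infty$ function $\theta_S\ge0$ that is positive exactly on $C_S$. Then $\sum_S\theta_S(q)p^S$ works for every nondegenerate $q$.

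For the exponential bound we need a matrix for which one flag meets many cones $C_S$, while every flag meets few of the corresponding cones $N_S$. The second property will come from the following lemma. For integers $1\le k\le h$ put

$$\Gamma=(2h+1)^k\,2^{h/k}.$$

**Lemma 2** There are a rational symmetric matrix $W$ of order $h$, with all eigenvalues in $(0,1)$, and a number $\delta>0$ with the following property. For all $b,m\in R^h$ with $m>0$, at most $\Gamma$ sign vectors $\sigma$ satisfy

$$\sigma_i\,\bigl(b+W(\sigma\circ m)\bigr)_i\ \ge\ -\delta m_i,\qquad i=1,\dots,h. \tag{4}$$

**Proof** We take $W=G^TG+\delta I$ with $G\in R^{k\times h}$. Write $G_J$ for the columns of $G$ indexed by $J$.

*Choice of $G$.* Fix $J$ and a matrix $Z$ with $|J|$ rows, entries in $\{0,\pm1\}$, and rank $d>|J|/k$. Consider the matrices $G_J$ for which $G_J\,\mathrm{diag}(\mu)Z=0$ for some $\mu>0$. They have the form $Y\mathrm{diag}(\mu)^{-1}$ with $YZ=0$, so they depend rationally on $k(|J|-d)+|J|<k|J|$ parameters and lie in a proper algebraic subset. It suffices to consider $Z$ with independent columns, and there are finitely many such pairs $J,Z$. Choose a rational $G$ that avoids all these subsets, and scale it so that $\|G\|^2\le1/2$.

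For any $J$ and $\mu>0$, a set of sign vectors in $\{\pm1\}^J$ on which $G_J(\mu\circ\sigma)$ is constant now has affine dimension at most $|J|/k$. An affine space of dimension $d$ projects injectively onto some $d$ coordinates. Such a set therefore has at most $2^{|J|/k}$ members.

*Choice of $\delta$.* We claim that for small $\delta>0$ and every $m>0$, a set $\mathcal C$ of sign vectors has at most $2^{h/k}$ members if

$$\|G\zeta\|^2\le2\delta\|\zeta\|^2\quad\text{for all }\zeta=m\circ(\sigma-\sigma'),\quad \sigma,\sigma'\in\mathcal C. \tag{5}$$

Otherwise one larger set $\mathcal C$ satisfies (5) for a sequence $\delta^\nu\to0$ and vectors $m^\nu>0$. Pass to a subsequence on which every ratio $m_i^\nu/m_j^\nu$ converges in $[0,\infty]$. Group together the indices whose ratios have finite positive limits, and list the groups $J_1,J_2,\dots$ in decreasing order of magnitude of $m^\nu$.

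Let $\sigma,\sigma'\in\mathcal C$ agree on $J_1,\dots,J_{l-1}$. Divide (5) by $(m^\nu_i)^2$ for a fixed $i\in J_l$ and pass to the limit. This gives

$$G_{J_l}\bigl(\mu\circ(\sigma-\sigma')_{J_l}\bigr)=0,$$

where $\mu>0$ does not depend on $\sigma,\sigma'$. Each choice of signs on the earlier groups thus has at most $2^{|J_l|/k}$ continuations to $J_l$. Hence $|\mathcal C|\le2^{h/k}$, a contradiction. Fix a rational $\delta<1/2$ for which the claim holds. The eigenvalues of $W$ then lie in $(0,1)$.

*The count.* For $y\in R^k$ put $a_i(y)=(b+G^Ty)_i$. With $y=G(\sigma\circ m)$, condition (4) becomes $\sigma_ia_i(y)\ge-2\delta m_i$. Classify the solutions $\sigma$ according to which of the $2h$ inequalities

$$a_i(y)>2\delta m_i,\qquad a_i(y)<-2\delta m_i$$

hold. The usual count for $2h$ halfspaces in $R^k$ gives at most $\sum_{j\le k}\binom{2h}{j}\le(2h+1)^k$ classes.

Either inequality, when it holds, determines $\sigma_i$. So if $\sigma,\sigma'$ belong to one class and $\sigma_i\ne\sigma_i'$, both $|a_i(y)|$ and $|a_i(y')|$ are at most $2\delta m_i$. For $\zeta=m\circ(\sigma-\sigma')$ we have $G\zeta=y-y'$, and so

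$$\|G\zeta\|^2=\sum_i\zeta_i\bigl(a_i(y)-a_i(y')\bigr)\le\sum_i|\zeta_i|\,4\delta m_i=2\delta\|\zeta\|^2 .$$

Each class satisfies (5) and has at most $2^{h/k}$ members. □

**Theorem 3** Let $n=2h$ and $1\le k\le h$. There is a rational symmetric positive definite matrix $M$ of order $n$ for which every sufficient list has at least $2^h/\Gamma$ formulas. For $h\ge2$ and $k=\lceil\sqrt{h/\log_2h}\,\rceil$, this bound is $2^{n/2-O(\sqrt{n\log n})}$.

**Proof** Take $W$ from Lemma 2, put $B=W^{-1}-I$, and let

$$M=\begin{pmatrix}I+B&-B\\-B&I+B\end{pmatrix}.$$

Since $B$ is positive definite, so is $M$. For $\sigma\in\{\pm1\}^h$ define

$$S(\sigma)=\{i\mid\sigma_i=1\}\cup\{h+i\mid\sigma_i=-1\}.$$

The matrix $M$ fixes $e_i+e_{h+i}$, so we may put

$$v_i=e_{h+i}-Me_i=-(e_i-Me_{h+i}),\qquad i=1,\dots,h.$$

It follows that $\sum_it_iv_i\in C_{S(\sigma)}$ whenever $t$ has signs $\sigma$. The basic variables belonging to $i$ and $h+i$ both equal $|t_i|$. The vectors $v_i$ are independent, and we complete them to a flag $V$. The added terms in $V_\sigma(\epsilon)$ are $O(\epsilon^{h+1})$, so $V$ meets all $2^h$ cones $C_{S(\sigma)}$. By Theorem 1(a), it remains to prove that any flag meets at most $\Gamma$ of the cones $N_{S(\sigma)}$.

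Split vectors in $R^n$ into halves, as in $p=(p',p'')$, and define linear maps of $p$ by

$$m=\tfrac12(p'+p''),\qquad b=\tfrac12W(p'-p''),\qquad z^\sigma=b+W(\sigma\circ m).$$

Suppose that $p=r+Ms\in N_{S(\sigma)}$, with $r,s$ as in the definition of this cone, and put $z=s'-s''$. Then

$$p'=r'+s'+Bz,\qquad p''=r''+s''-Bz .$$

We have $\sigma_iz_i>0$ and $2m_i=r_i'+r_i''+s_i'+s_i''>|z_i|$. If $\sigma_i=1$, then $p'_i=(W^{-1}z)_i$. If $\sigma_i=-1$, then $-p''_i=(W^{-1}z)_i$. In both cases

$$(W^{-1}z)_i=\tfrac12(p_i'-p_i'')+\sigma_im_i,$$

so $z=z^\sigma(p)$. We have shown that

$$p\in N_{S(\sigma)}\quad\Longrightarrow\quad m_i(p)>0\ \text{ and }\ 0<\frac{\sigma_iz_i^\sigma(p)}{m_i(p)}<2\quad\text{for all } i. \tag{6}$$

Let a flag $U$ meet $N_{S(\sigma)}$ for all $\sigma$ in a nonempty set $\mathcal C$. Fix $\sigma\in\mathcal C$ and $i$, and let $j$ be the level of the form $m_i$ in $U$. By (6) the ratio $\sigma_iz_i^\sigma/m_i$ stays in $(0,2)$ along $U_\eta(\epsilon)$ for some $\eta$. Hence $z_i^\sigma$ vanishes on $u_1,\dots,u_{j-1}$, and the ratio tends to

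$$\sigma_iz_i^\sigma(u_j)/m_i(u_j)\ge0 .$$

It then tends to this same limit along $U_\eta(\epsilon)$ for *every* $\eta$.

Choose $\eta$ so that $U_\eta(\epsilon)$ lies in one of the cones $N_{S(\sigma)}$, and take $p=U_\eta(\epsilon)$ with $\epsilon$ small. Then $m(p)>0$, and all the ratios, for all $\sigma\in\mathcal C$, are at least $-\delta$. Every $\sigma\in\mathcal C$ thus satisfies (4) for the single pair $b(p),m(p)$. Lemma 2 gives $|\mathcal C|\le\Gamma$. □

The bound also holds for computations with radicals. Consider a finite computation tree that produces $p$ from $q$ and arbitrary real constants, using the four arithmetic operations, square roots and sign tests. An absolute value, or the maximum or minimum of two numbers, costs one sign test.

**Corollary** Let $M$ be the matrix of Theorem 3. If such a tree produces a vector that works for almost every $q$, then some path contains at least $h-\log_2\Gamma$ square roots and sign tests in total. For the stated choice of $k$ this is $n/2-O(\sqrt{n\log n})$.

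**Proof** Order the field $R(t_1,\dots,t_n)$ so that each $t_j$ is positive and infinitesimal over the field generated by its predecessors. Let $F$ be its real closure, with the valuation ring of elements bounded by a real number. Every element of this ring is infinitesimally close to a unique real number. With $V$ as in the proof of Theorem 3, put

$$q^\sigma=\sum_{j\le h}\sigma_jt_jv_j+\sum_{j>h}t_jv_j .$$

Over $F$, this point lies in $C_{S(\sigma)}$. The real inputs on which the tree fails form a semialgebraic null set, so they are zeros of a nonzero real polynomial. The coordinates of $q^\sigma$ are algebraically independent over the reals. By the Tarski–Seidenberg principle [2], the output on $q^\sigma$ therefore lies in $N_{S(\sigma)}$ over $F$.

We follow the tree, keeping a field $K$ that contains all computed values and a set $\mathcal C$ of sign vectors. For each $\sigma\in\mathcal C$ we keep an embedding $K\to F$ that describes the run on $q^\sigma$. All these embeddings will induce the same valuation ring on $K$. Initially $K=R(q)$ and $\mathcal C=\{\pm1\}^h$. The induced rings agree because changing the signs of the $t_j$ does not change leading monomials.

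An arithmetic operation changes nothing. At a sign test, the tested element is zero under all embeddings or under none, and we keep the more frequent outcome. At the square root of an element $g^2$ with $g\in K$, we keep the more frequent of the outcomes $\pm g$. At any other square root we replace $K$ by a quadratic extension. A valuation ring has at most two extensions to it [7, Chapter 3], and we keep the more frequent one. After $T$ square roots and tests, $|\mathcal C|\ge2^{h-T}$.

Let $p\in K^n$ be the output. For $\sigma\in\mathcal C$, (6) shows that $\sigma_iz_i^\sigma(p)/m_i(p)$ is infinitesimally close to a nonnegative real number under the embedding of $\sigma$. This property depends only on the valuation ring, so it holds under all the remaining embeddings. Under any one of them $m(p)>0$, and every $\sigma\in\mathcal C$ satisfies (4). Lemma 2 holds over $F$ by the Tarski–Seidenberg principle. Hence $2^{h-T}\le\Gamma$. □

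Finally, we show that formulas always give an exponential saving over $2^n$ cases, and that the exponent in Theorem 3 is close to the best possible. Let $\lambda=1.4655\ldots<2^{0.552}$ be the real root of $\lambda^3=\lambda^2+1$.

**Theorem 4** For every P-matrix of order $n$ there are at most $n\lambda^n$ polynomial formulas such that one of them works for each $q$ outside a finite union of hyperplanes.

**Proof** Let $f(n)$ be the least number of vectors that is enough to serve $\mathcal S(V)$, for every P-matrix of order $n$ and every flag $V$. Put $f(0)=1$. By Theorem 1(b) it suffices to prove $f(n)\le\lambda^n$, which we do by induction.

A principal pivot on a set $T$ exchanges $x_i$ and $w_i$ for $i\in T$. After linear changes of $q$ and $p$, it relabels $C_S$ and $N_S$ by the symmetric difference of $S$ and $T$. We may therefore pivot freely. We need two reductions.

(i) *If the members of a subfamily of $\mathcal S(V)$ all have the same intersection with a nonempty set $J$, then $f(n-|J|)$ vectors serve the subfamily.*

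Pivot so that the members are disjoint from $J$. Deleting the coordinates in $J$ maps each of their cones $C_S$ into the corresponding cone of $M_{\bar J\bar J}$. The images of the $v_j$ form a flag once we discard those that depend on their predecessors, and this flag meets the smaller cones. If $\bar p$ lies in the cone $N_S$ of the submatrix, extending it by sufficiently large components on $J$ gives a point of the cone $N_S$ of $M$. There are finitely many $S$, so one extension of $\bar p$ will do for all of them.

(ii) *If the first column of $M$ vanishes outside the rows in $\{1\}\cup J$, where $1\notin J$, then $f(n-1-|J|)$ vectors serve the members of $\mathcal S(V)$ that are disjoint from $J$.*

As in (i), we may delete $J$ and assume that the first column is $M_{11}e_1$. Then $x_1$ occurs only in the first row. Deleting the first coordinate therefore maps $C_S$ into the cone $C_{S\setminus\{1\}}$ of the remaining submatrix, whether or not $1\in S$. If $\bar p$ lies in the cone $N_{S\setminus\{1\}}$ of that submatrix, then $(\epsilon,\bar p)\in N_S$ for small $\epsilon>0$. Indeed, either $r_1=\epsilon$ or $s_1=\epsilon/M_{11}$, and the other multipliers change by $O(\epsilon)$.

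Now let $k^+$ and $k^-$ be the numbers of positive components of the solutions $(x,w)$ for $q=v_1$ and $q=-v_1$. Both are at least 1, and we may assume $k^+\le k^-$. If $V_\sigma(\epsilon)\in C_S$ for small $\epsilon$, then $\sigma_1v_1$ lies in the closure of $C_S$. By uniqueness of the solution, $S$ contains the support of $x$ and avoids the support of $w$ for $q=\sigma_1v_1$. Applying (i) to the two values of $\sigma_1$, we can serve $\mathcal S(V)$ with

$$f(n-k^+)+f(n-k^-)$$

vectors. If $k^+\ge2$, this is at most $2\lambda^{n-2}\le\lambda^n$. If $k^-\ge3$, it is at most $\lambda^{n-1}+\lambda^{n-3}=\lambda^n$.

There remains the case $k^+=1$, $k^-\le2$. After pivoting, renumbering and scaling we have $v_1=e_1$. The solution for $q=-e_1$ satisfies $Mx=w+e_1$. Thus $x\ne0$ and $x_i(Mx)_i=0$ for $i\ne1$, which forces $x_1>0$.

If $k^-=1$, then $x_1Me_1=e_1$, and (ii) gives $f(n-1)$ vectors. If $k^-=2$, we may assume after another pivot and renumbering that the second positive variable is $w_2$. Then $x_1Me_1=e_1+w_2e_2$. By (ii), the members of $\mathcal S(V)$ that avoid 2 are served by $f(n-2)$ vectors. The members that contain 2 can arise only from $\sigma_1=1$, so they avoid 1. By (i) they are served by another $f(n-2)$ vectors. The total is again at most $2\lambda^{n-2}\le\lambda^n$. □

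**Remark 2** By Theorems 3 and 4, the worst-case number of formulas for P-matrices of even order $n$ lies between $2^{n/2-o(n)}$ and $n2^{0.552n}$. We have not determined the exact exponent. The only case in the last proof that prevents the bound $n2^{n/2}$ is $(k^+,k^-)=(1,3)$. The proofs give no bound on the size of the entries in Theorem 3 or on the degrees in Theorem 4. All the lower bounds concern the program (2), which has no auxiliary variables.
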